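\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\bmu}{{\boldsymbol\mu}}

\title[Finite copula interpolation by least squares]
{A least squares approach to finite copula interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

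\begin{document}

\begin{abstract}
We give a short, self-contained proof of the criterion of Omladi\v c,
Vuk and Zalar for the existence of a copula whose values at finitely many
points lie in prescribed intervals. Of their compatibility assumptions
we keep only one: each interval meets the range allowed by the
Fr\'echet--Hoeffding bounds. The proof minimizes the sum of the squared
negative cell volumes on the grid generated by the data. Either the
minimizer extends to an interpolating copula, or its negative volumes
supply weights that violate the criterion. Neither Farkas' lemma nor the
theory of extremal quasi-copulas is needed. Under the same assumption,
the argument proves the criterion for $k$-increasing $d$-quasi-copulas,
$2\leq k\leq d$.
\end{abstract}

\maketitle

\section{Introduction}

Let $E$ be a finite subset of $[0,1]^d$, where $d\geq2$, and let
$A,B\colon E\to[0,1]$ satisfy $A\leq B$. We wish to decide whether some
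$d$-copula $C$ satisfies
\begin{equation}\label{eq:problem}
 A(\bx)\leq C(\bx)\leq B(\bx),\qquad \bx\in E.
\end{equation}
Taking $A=B$ prescribes the values of $C$ on $E$ exactly.

Several special configurations have been treated separately. Sharp bounds
for one prescribed value are given in \cite{RodriguezUbeda}. In dimension
three, the values of a quasi-copula can always be matched by a copula at
two points, but not always at three \cite{DeBaetsEtAl}. For exact data
along a chain, a short probabilistic solution appears in \cite{Ansari}.

The related problem of placing a copula between two quasi-copulas was
solved by Omladi\v c and Stopar \cite{OmSt2020,OmSt2022}. Such a copula
exists precisely when a functional $L$, built from the two bounds, is
nonnegative on all formal unions of boxes. Their construction raises the
lower bound one node at a time and rests on an inequality between two
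infima over these unions. It was extended to $k$-increasing functions in
\cite{KlementEtAl}.

Omladi\v c, Vuk and Zalar \cite[Theorem~4.4]{OVZ} treated
\eqref{eq:problem} for arbitrary $E$. They associate with the data a grid
$\cD_E$ and two envelopes $A_E,B_E$ on it. For data compatible with a
quasi-copula, they show that solvability of \eqref{eq:problem} is
equivalent to each of three conditions: a discrete copula lies between
the envelopes; the $L$-criterion holds for the envelopes; and the
extension $\Phi_E$ of $L$ to real cell weights is nonnegative at the
vertices of finitely many sign polytopes. Their proof first uses the
one-point bounds of \cite{RodriguezUbeda} to show that the envelopes are
quasi-copulas, and verifies that $A_E\leq B_E$. It then applies Farkas'
lemma to a linear system with three blocks of constraints and eliminates
two of the three resulting families of multipliers.

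We replace these steps by one differentiation. Consider the functions
$c$ on $\cD_E$ that obey the data and the Fr\'echet--Hoeffding bounds.
Choose one for which the sum of the squared negative cell volumes is
least, and let $\lambda_i\geq0$ be the negative part of the volume of the
$i$-th cell. The partial derivative of this sum at a node is $-2$ times
the multiplicity of the node in the combination of cells with weights
$\lambda_i$. Hence $c$ is at its upper bound where the multiplicity is
positive, and at its lower bound where it is negative. This is the rule by
which $L$ chooses between its bounds, and it gives at once
\[
 \Phi_E(\bl)\leq-\sum_i\lambda_i^2 .
\]
The criterion therefore forces $\bl=\mathbf0$, and $c$ extends to a
solution of \eqref{eq:problem}.

Since the minimization does not involve the envelopes, we never need to
know that they are quasi-copulas, or even that they are ordered. As a
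result the pairwise compatibility condition of \cite{OVZ} can be omitted.
We assume only that each prescribed interval meets the range allowed by
the Fr\'echet--Hoeffding bounds. The proof uses no results beyond
elementary calculus and the existence of a minimum on a compact set.

Least squares is a known route to theorems of the alternative; see Dax
\cite{Dax} and Contesse, Hiriart-Urruty and Penot \cite{CHP}, and see Han
\cite{Han} for least squares solutions of linear inequalities. Our
contribution is to apply it to the data intervals, where it yields the
interpolation criterion directly. This case is easier than Farkas' lemma
because the unknowns range over a product of compact intervals: a
minimizer plainly exists, and optimality can be read off node by node.
The statement of the criterion, the sign polytopes and the routine
implications come from \cite{OVZ,OmSt2020}. The two lemmas of
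Section~\ref{sec:prelim} are standard in substance, and we prove them
for completeness.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} contains the definitions and the two standard
lemmas. Section~\ref{sec:data} introduces the bounds attached to the
data. The criterion is proved in Section~\ref{sec:main}, where a
certificate is also computed by hand. Section~\ref{sec:k} treats
$k$-increasing quasi-copulas.

\section{Preliminaries}\label{sec:prelim}

We write $t_+=\max\{t,0\}$ and, for $\bu,\bv\in[0,1]^d$,
\[
 d_+(\bu,\bv)=\sum_{\ell=1}^d(u_\ell-v_\ell)_+,\qquad
 W_d(\bu)=\Bigl(\sum_{\ell=1}^du_\ell-d+1\Bigr)_+,\qquad
 M_d(\bu)=\min_\ell u_\ell .
\]
The functions $W_d\leq M_d$ are the Fr\'echet--Hoeffding bounds. The word
increasing is used in the weak sense.

\subsection{Boxes and volumes}

Let $\cD=D_1\times\cdots\times D_d$, where
$\{0,1\}\subseteq D_\ell\subseteq[0,1]$. If $\cD$ is finite, we call it a
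\emph{grid}. A \emph{$k$-box} $K$ of $\cD$ is a product, in any order, of
$k$ intervals $[s_\ell,t_\ell]$ with $s_\ell<t_\ell$ and $d-k$
singletons, with all its vertices in $\cD$. At a vertex $\bz$ that uses
exactly $r$ of the $k$ left endpoints, put $m_K(\bz)=(-1)^r$. At all
other points put $m_K(\bz)=0$. The \emph{volume} of $K$ with respect to
$F\colon\cD\to\R$ is
\[
 V_F(K)=\sum_{\bz}m_K(\bz)F(\bz).
\]
A $k$-box of a grid is \emph{elementary} if each of its $k$ intervals
joins consecutive points of the corresponding $D_\ell$. Elementary
$d$-boxes are called \emph{cells}.

\subsection{Copulas and quasi-copulas}

A function $F\colon\cD\to[0,1]$ is \emph{grounded} if it vanishes at all
points with a zero coordinate. It has \emph{uniform margins} if
$F(1,\ldots,1,u_\ell,1,\ldots,1)=u_\ell$ for all $\ell$ and all
$u_\ell\in D_\ell$. It is \emph{$k$-increasing} if $V_F(K)\geq0$ for all
$k$-boxes $K$ of $\cD$.

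A \emph{$d$-copula} is a grounded $d$-increasing function on $[0,1]^d$
with uniform margins. A \emph{quasi-copula} on $\cD$ is a grounded
function with uniform margins that is increasing and $1$-Lipschitz in
each variable. Changing one coordinate at a time shows that a
quasi-copula satisfies
\begin{equation}\label{eq:lip}
 F(\bu)-F(\bv)\leq d_+(\bu,\bv),\qquad \bu,\bv\in\cD.
\end{equation}
The choices $\bu=\mathbf0$ and $\bu=\mathbf1$ give $F\geq W_d$. Taking
for $\bv$ the point $\bu$ with one coordinate replaced by $0$ gives
$F\leq M_d$. A quasi-copula on a grid is called \emph{discrete}, and it is
a \emph{discrete $d$-copula} if it is also $d$-increasing.

The following fact is well known; compare \cite[Lemma~5.1]{OVZ}.

\begin{lemma}[Increments]\label{lem:increments}
Let $2\leq k\leq d$. A grounded $k$-increasing function
$F\colon\cD\to[0,1]$ with uniform margins is a quasi-copula.
\end{lemma}

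\begin{proof}
A $2$-box with a singleton factor $\{0\}$ has volume zero. In any other
$2$-box, replace $k-2$ of the singleton factors $\{q\}$ by $[0,q]$. This
gives a $k$-box of the same volume, since $F$ vanishes at the new
vertices. So $F$ is $2$-increasing. In other words, the increment of $F$
from $s$ to $t>s$ in one variable increases with each of the other
variables. It equals $0$ when these are all $0$ and $t-s$ when they are
all $1$, so it always lies in $[0,t-s]$.
\end{proof}

\subsection{Extension from a grid}

For $k=d$, the next lemma is the finite case of the extension theorem for
subcopulas \cite[Section~2.3]{DuranteSempi}. We use random rounding, a
form of the distributional transform \cite{Ruschendorf}, because it
handles all $k$ at once.

\begin{lemma}[Extension]\label{lem:extension}
Let $2\leq k\leq d$ and let $\cD$ be a grid. Suppose that
$c\colon\cD\to[0,1]$ is grounded, has uniform margins, and gives
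nonnegative volume to every elementary $k$-box. Then $c$ extends to a
grounded $k$-increasing function $C\colon[0,1]^d\to[0,1]$ with uniform
margins.
\end{lemma}

\begin{proof}
Volumes add when a box is cut in two, so $c$ is $k$-increasing. For
$\theta\in(0,1)$, define $\rho_\theta\colon[0,1]^d\to\cD$ by rounding
each coordinate. If $u_\ell\in[s,t]$, where $s<t$ are consecutive in
$D_\ell$, round it to $t$ when $u_\ell>s+\theta(t-s)$ and to $s$
otherwise. This rounding is increasing and fixes the points of $D_\ell$.
Hence
\[
 C(\bu)=\int_0^1c\bigl(\rho_\theta(\bu)\bigr)\,d\theta
\]
extends $c$ and is grounded. Its margins are uniform because the rounded
value of $u_\ell$ has mean $u_\ell$. The $(c\circ\rho_\theta)$-volume of
a $k$-box is zero if rounding collapses one of its intervals, and is the
$c$-volume of a $k$-box of $\cD$ otherwise. So $C$ is $k$-increasing.
\end{proof}

\section{Finite interpolation data and their bounds}\label{sec:data}

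From now on, $E\subseteq[0,1]^d$ is finite and $A,B\colon E\to[0,1]$
satisfy
\begin{equation}\label{eq:hyp}
 A\leq B,\qquad A\leq M_d,\qquad W_d\leq B\qquad\text{on }E.
\end{equation}
The \emph{quasi-copula compatible} data of \cite{OVZ} are those that
satisfy \eqref{eq:hyp} and also
\begin{equation}\label{eq:pairwise}
 A(\bx)-B(\by)\leq d_+(\bx,\by),\qquad \bx,\by\in E.
\end{equation}
We do not assume \eqref{eq:pairwise}.

Let $\cD_E$ be the smallest grid containing $E$. Its $\ell$-th factor
consists of $0$, $1$ and the $\ell$-th coordinates of the points of $E$.
The \emph{envelopes} of \cite{OVZ} are given at $\bz\in\cD_E$ by
\begin{align*}
 A_E(\bz)&=\max\Bigl\{W_d(\bz),\
   \max_{\bx\in E}\bigl[A(\bx)-d_+(\bx,\bz)\bigr]\Bigr\},\\
 B_E(\bz)&=\min\Bigl\{M_d(\bz),\
   \min_{\bx\in E}\bigl[B(\bx)+d_+(\bz,\bx)\bigr]\Bigr\}.
\end{align*}
By \eqref{eq:lip} and the Fr\'echet--Hoeffding bounds, every quasi-copula
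$Q$ on $\cD_E$ satisfies
\begin{equation}\label{eq:between}
 A\leq Q|_E\leq B\quad\Longrightarrow\quad A_E\leq Q\leq B_E .
\end{equation}

We shall minimize between two cruder bounds $a,b\colon\cD_E\to[0,1]$,
namely
\[
 a=\max\{A,W_d\},\quad b=\min\{B,M_d\}\quad\text{on }E,
 \qquad
 a=W_d,\quad b=M_d\quad\text{off }E.
\]
Assumption \eqref{eq:hyp} says exactly that $a\leq b$. Taking $\bx=\bz$
in the envelopes when $\bz\in E$, we see that
\begin{equation}\label{eq:crude}
 a\leq A_E,\qquad B_E\leq b\qquad\text{on }\cD_E .
\end{equation}

\section{Copula sandwich problems and least squares}\label{sec:main}

Let $K_1,\ldots,K_p$ be the cells of $\cD_E$. A weight vector
$\bl\in\R_{\geq0}^p$ has the \emph{multiplicity function}
$m_\bl=\sum_i\lambda_im_{K_i}$, which is written $H_E^{\mathsf T}\bl$ in
\cite{OVZ}. For every $c\colon\cD_E\to\R$,
\begin{equation}\label{eq:pairing}
 \sum_{\bz\in\cD_E}m_\bl(\bz)c(\bz)=\sum_{i=1}^p\lambda_iV_c(K_i).
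\end{equation}
Put
\begin{equation}\label{eq:Phi}
 \Phi_E(\bl)
 =\sum_{m_\bl(\bz)>0}m_\bl(\bz)B_E(\bz)
 +\sum_{m_\bl(\bz)<0}m_\bl(\bz)A_E(\bz).
\end{equation}
This function is continuous and positively homogeneous. Let $\cR_E$ be
the set of formal combinations $R=\bigsqcup_i\lambda_iK_i$ with
$\bl\in\N_0^p$. The functional of Omladi\v c and Stopar is given on
$\cR_E$ by $L^{(A_E,B_E)}(R)=\Phi_E(\bl)$. Finally, the \emph{sign
polytope} of a set $S\subseteq\cD_E$ is
\[
 \cP_S=\Bigl\{\bl\in\R_{\geq0}^p:\ \sum_i\lambda_i=1,\quad
 m_\bl\geq0\text{ on }S,\quad
 m_\bl\leq0\text{ on }\cD_E\setminus S\Bigr\}.
\]

The functions $c\colon\cD_E\to\R$ with $a\leq c\leq b$ form a nonempty
compact set. The continuous function
\[
 \Psi(c)=\sum_{i=1}^p\bigl(-V_c(K_i)\bigr)_+^2
\]
therefore attains a minimum on it.

\begin{proposition}[Least squares certificate]\label{prop:ls}
Assume \eqref{eq:hyp}. Let $c$ minimize $\Psi$ subject to
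$a\leq c\leq b$, and put $\lambda_i=\bigl(-V_c(K_i)\bigr)_+$. Then
\[
 \Phi_E(\bl)\leq-\sum_{i=1}^p\lambda_i^2 .
\]
\end{proposition}

\begin{proof}
The function $t\mapsto(t_+)^2$ has derivative $2t_+$. So the partial
derivative of $\Psi$ with respect to $c(\bz)$ equals $-2m_\bl(\bz)$ at
the minimizer. If $m_\bl(\bz)>0$, a small increase of $c(\bz)$ would
lower $\Psi$, and hence $c(\bz)=b(\bz)\geq B_E(\bz)$ by
\eqref{eq:crude}. Likewise, $m_\bl(\bz)<0$ forces
$c(\bz)=a(\bz)\leq A_E(\bz)$. By \eqref{eq:Phi} and \eqref{eq:pairing},
\[
 \Phi_E(\bl)\leq\sum_{\bz}m_\bl(\bz)c(\bz)
 =\sum_i\lambda_iV_c(K_i)=-\sum_i\lambda_i^2 .\qedhere
\]
\end{proof}

For data that also satisfy \eqref{eq:pairwise}, the following is
\cite[Theorem~4.4]{OVZ}.

\begin{theorem}[The criterion of Omladi\v c, Vuk and Zalar]
\label{thm:main}
Let $d\geq2$, let $E\subseteq[0,1]^d$ be finite, and let
$A,B\colon E\to[0,1]$ satisfy \eqref{eq:hyp}. The four conditions below
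are equivalent.
\begin{enumerate}
\item Some $d$-copula $C$ satisfies $A\leq C|_E\leq B$.
\item Some discrete $d$-copula $C_E$ on $\cD_E$ satisfies
$A_E\leq C_E\leq B_E$.
\item $L^{(A_E,B_E)}(R)\geq0$ for all $R\in\cR_E$.
\item $\Phi_E$ is nonnegative at every vertex of every nonempty sign
polytope $\cP_S$.
\end{enumerate}
Thus finitely many inequalities decide whether \eqref{eq:problem} has a
solution.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. The restriction of $C$ to $\cD_E$ is a discrete
$d$-copula by Lemma~\ref{lem:increments}, and \eqref{eq:between} applies
to it.

$(2)\Rightarrow(3)$. For $\bl\in\N_0^p$, formulas \eqref{eq:Phi} and
\eqref{eq:pairing} give
\[
 \Phi_E(\bl)\geq\sum_\bz m_\bl(\bz)C_E(\bz)
 =\sum_i\lambda_iV_{C_E}(K_i)\geq0 .
\]

$(3)\Rightarrow(4)$. For any $\bl\in\R_{\geq0}^p$, continuity and
homogeneity give
$\Phi_E(\bl)=\lim_{r\to\infty}\Phi_E(\lfloor r\bl\rfloor)/r\geq0$, where
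the integer part is taken coordinatewise.

$(4)\Rightarrow(1)$. Take $c$ and $\bl$ from Proposition~\ref{prop:ls},
and suppose that $\bl\neq\mathbf0$. Then $\Phi_E$ is negative at
$\bl/\sum_i\lambda_i$, which lies in $\cP_S$ for
$S=\{\bz:m_\bl(\bz)\geq0\}$. For $\bmu\in\cP_S$ we have
\[
 \Phi_E(\bmu)=\sum_{\bz\in S}m_\bmu(\bz)B_E(\bz)
 +\sum_{\bz\notin S}m_\bmu(\bz)A_E(\bz),
\]
which is linear in $\bmu$. So its minimum on $\cP_S$ is attained at a
vertex: the lexicographically greatest minimizer cannot be the midpoint
of two other points of $\cP_S$. This contradicts (4).

Hence $\bl=\mathbf0$, that is, every cell has nonnegative $c$-volume.
Since $W_d$ and $M_d$ are both grounded with uniform margins and
$W_d\leq c\leq M_d$, the same is true of $c$. By
Lemma~\ref{lem:extension}, $c$ extends to a $d$-copula $C$, and on $E$ we
have $A\leq a\leq C\leq b\leq B$.

The last assertion holds because there are finitely many sets $S$, and a
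polytope has finitely many vertices.
\end{proof}

\begin{example}[A certificate for three points]
Let $d=3$, and prescribe
\[
 C(\tfrac12,\tfrac12,1)=\tfrac12,\qquad
 C(\tfrac12,1,\tfrac12)=\tfrac12,\qquad
 C(1,\tfrac12,\tfrac12)=0 .
\]
These data satisfy \eqref{eq:hyp} and \eqref{eq:pairwise}. The grid is
$\{0,\frac12,1\}^3$, and the constraint $a\leq c\leq b$ leaves only
$t=c(\frac12,\frac12,\frac12)\in[0,\frac12]$ free. Three cells have volume
$t$ and three have volume $\frac12-t$. The remaining cells,
\[
 K'=[\tfrac12,1]\times[0,\tfrac12]^2,\qquad
 K''=[0,\tfrac12]\times[\tfrac12,1]^2,
\]
have volumes $-t$ and $t-\frac12$. Thus $\Psi=t^2+(\frac12-t)^2$ is least
at $t=\frac14$, and $\bl$ gives weight $\frac14$ to each of $K'$ and
$K''$. Proposition~\ref{prop:ls} yields
\[
 L^{(A_E,B_E)}(K'\sqcup K'')=4\Phi_E(\bl)\leq-\tfrac12,
\]
so no copula takes the three values.
\end{example}

\begin{remark}
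If \eqref{eq:hyp} holds and \eqref{eq:pairwise} fails, then (1) fails by
\eqref{eq:lip}, and the theorem shows that (3) and (4) detect this. The
Fr\'echet--Hoeffding conditions in \eqref{eq:hyp} cannot be discarded in
the same way. For $d=2$, $E=\{(0,0)\}$ and $A=B=\frac14$, there is a
single cell and $\Phi_E(\lambda)=\lambda/2\geq0$, although every copula
vanishes at the origin.
\end{remark}

\section{The criterion for
\texorpdfstring{$k$-increasing}{k-increasing} quasi-copulas}
\label{sec:k}

Fix $k\in\{2,\ldots,d\}$, and now let $K_1,\ldots,K_p$ be the elementary
$k$-boxes of $\cD_E$. With this list in place of the cells, the
definitions of Section~\ref{sec:main} produce objects that we denote by
$\Phi_E^{(k)}$, $\cR_E^{(k)}$, $L_k^{(A_E,B_E)}$ and $\cP_S^{(k)}$. For
data that also satisfy \eqref{eq:pairwise}, the equivalence of the last
four conditions below is \cite[Theorem~5.4]{OVZ}.

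\begin{theorem}[$k$-increasing interpolation]\label{thm:k}
Let $2\leq k\leq d$, let $E\subseteq[0,1]^d$ be finite, and let
$A,B\colon E\to[0,1]$ satisfy \eqref{eq:hyp}. The five conditions below
are equivalent.
\begin{enumerate}
\item Some $k$-increasing quasi-copula $C$ on $[0,1]^d$ satisfies
$A\leq C|_E\leq B$.
\item Some $k$-increasing quasi-copula $C_E$ on $\cD_E$ satisfies
$A\leq C_E|_E\leq B$.
\item Some $k$-increasing quasi-copula $C_E$ on $\cD_E$ satisfies
$A_E\leq C_E\leq B_E$.
\item $L_k^{(A_E,B_E)}(R)\geq0$ for all $R\in\cR_E^{(k)}$.
\item $\Phi_E^{(k)}$ is nonnegative at every vertex of every nonempty
$\cP_S^{(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Restriction gives $(1)\Rightarrow(2)$, and \eqref{eq:between} gives
$(2)\Rightarrow(3)$. Identity \eqref{eq:pairing} and the proof of
Proposition~\ref{prop:ls} do not depend on the dimension of the boxes
$K_i$. The proof of Theorem~\ref{thm:main} therefore gives
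$(3)\Rightarrow(4)\Rightarrow(5)$ without change. It also shows that,
under (5), the minimizer $c$ is grounded, has uniform margins, obeys the
data, and gives nonnegative volume to every elementary $k$-box.
Lemma~\ref{lem:extension} extends $c$ to a $k$-increasing function on
$[0,1]^d$, which is a quasi-copula by Lemma~\ref{lem:increments}. This
proves (1).
\end{proof}

\section{Conclusion and outlook}

For data satisfying \eqref{eq:hyp}, both criteria follow from the
first-order conditions of one minimization over a product of intervals.
If the minimum is zero, the minimizer extends to an interpolant. If it is
positive, the negative volumes of the minimizer certify that there is
none.

The argument does not shorten the list of sign-polytope vertices, but it
produces a certificate without enumerating them. It would be interesting
to know how few cells a certificate needs, in terms of $d$ and the number
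of data points.

\end{document}
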